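# On the training horizon of wide networks with polynomial activations

Claude

*Autonomous unpublished manuscript*

## Abstract

Aitken and Gur-Ari proved that correlation functions of randomly initialized networks with polynomial activations obey the large width bound conjectured by Dyer and Gur-Ari. We determine, up to an additive constant, for how many steps of stochastic gradient descent this bound survives. For an activation of degree $r$, $L$ hidden layers of width $n$, and a stable learning rate, the answer is $\log n/(r\log q)$, where $q=2(1+r+\dots+r^L)-1$. A bounded number of steps later, the mean loss and the mean tangent kernel exceed $\exp(n^{1/r})$. The cause is a set of divergent initializations, whose probability lies between $\exp(-Cn^{1/r})$ and $\exp(-cn^{1/r})$. For tanh the mean loss stays bounded for stretched-exponentially many steps, although it explodes after $O(\log n)$ steps for every nonconstant Taylor truncation of tanh.

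## 1 Introduction

Wide networks are tractable because their training is almost linear: the Neural Tangent Kernel (NTK) barely moves [8, 11]. Corrections at finite width are often computed as averages over the initialization. Dyer and Gur-Ari [4] conjectured a rule for the size of such averages, and used it to argue that the mean NTK changes by $O(1/n)$ after any fixed number of steps of stochastic gradient descent (SGD). Aitken and Gur-Ari [1] proved the rule for polynomial activations. They motivated it by these applications, and proposed reaching activations such as tanh by truncating their Taylor series.

Training to convergence takes an unbounded number of steps. In this paper we ask how fast the number of steps may grow with the width before the rule fails.

**Review of the bound.** Let $f_\theta$ be the network function. An *integrand* is a product of derivative tensors,
$$X(\theta)=\sum_{\rm indices}\partial^{k_1}f_\theta(x'_1)\cdots\partial^{k_m}f_\theta(x'_m),$$
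whose parameter indices are summed in pairs. Its mean is a *correlation function*. The *cluster graph* has a vertex for each tensor and an edge for each index pair. If it has $n_e$ components of even size and $n_o$ of odd size, put $s_X=n_e+(n_o-m)/2$. Theorem 1 of [1] states that, for a polynomial activation and standard Gaussian parameters $\theta_0$,
$$\mathbb E\,X(\theta_0)=O(n^{s_X}).\tag{1}$$

**Our contribution.** Let the activation have degree $r\ge1$, let there be $L\ge1$ hidden layers, and define
$$D=1+r+\dots+r^L,\qquad q=2D-1,\qquad T_n=\frac{\log n}{r\log q}.$$
We write $\theta_t$ for the SGD iterates, $\mathcal L$ for the squared loss, and $\Theta$ for the NTK on the training set. The theorems use assumptions (A1)–(A3) of Section 2. For full-batch gradient descent, these reduce to the usual condition that the learning rate be stable at infinite width. Constants do not depend on $n$, on $t$, or on the sequence of batches.

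**Theorem 1.** *For every integrand $X$ there are $A,c,C>0$ such that the following hold for large $n$.*

*(i) If $t\le T_n-A$, then*
$$\big(\mathbb E\,X(\theta_t)^2\big)^{1/2}\le Cn^{s_X},\qquad \mathbb E\,\|\Theta(\theta_t)-\Theta(\theta_0)\|\le C/n .$$

*(ii) If $t\ge T_n+A$, then*
$$\Big(\frac{c\,q^t}{n^{1/r}}\Big)^{Dq^t}\le\mathbb E\,\mathcal L(\theta_t)\le\Big(\frac{C\,q^t}{n^{1/r}}\Big)^{Dq^t},$$
*and both $\mathbb E\,\mathcal L(\theta_t)$ and $\mathbb E\operatorname{tr}\Theta(\theta_t)$ are at least $\exp(q^t)\ge\exp(n^{1/r})$. If the tensors of $X$ have rank at most $r^L$, then also $\mathbb E\,X(\theta_t)^2\ge\exp(q^t)$ when all inputs of $X$ are set to a suitable training input.*

Thus (1) extends to $T_n-O(1)$ steps and no further. Equivalently, a width of order $q^{rt}$ is necessary and sufficient for $t$ steps. The learning rate and the data affect only the additive constant. Deep linear networks are included, with $T_n=\log n/\log(2L+1)$.

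The second theorem measures the set of initializations responsible.

**Theorem 2.** *For every integrand $X$ there are $c,C>0$ such that the following hold for large $n$.*

*(i) There is an event $\mathcal S$ with $\mathbb P(\mathcal S^c)\le\exp(-cn^{1/r})$ on which $\theta_t$ converges, and*
$$\mathbb E\Big[1_{\mathcal S}\sup_tX(\theta_t)^2\Big]\le Cn^{2s_X},\qquad \mathbb E\Big[1_{\mathcal S}\sup_t\|\Theta(\theta_t)-\Theta(\theta_0)\|^2\Big]\le Cn^{-2}.$$

*(ii) With probability at least $\exp(-Cn^{1/r})$, we have $\sup_t\mathcal L(\theta_t)=\infty$.*

Finally, Taylor truncation does not preserve these averages. For tanh itself, the mean loss stays bounded for $\exp(cn^{1/(L+1)})$ steps (Theorem 3 in Appendix C).

**Related work.** Our results are consistent with the fixed-time statements of [1, 4]. Lee et al. [11] control training for all times with high probability, for Lipschitz activations. Huang and Yau [6] bound a hierarchy of kernels along gradient flow, with high probability and up to logarithms, for activations with bounded derivatives. Such estimates do not control expectations. Our proof of Theorem 2(i) uses the hierarchy of [4, 6] and the lazy training argument of [3, 11].

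Hutzenthaler, Jentzen and Kloeden [7] showed that moments of Euler schemes for stochastic differential equations with superlinear coefficients diverge, because doubly exponential growth outweighs a small probability. The same mechanism operates here. What we add is its exact onset in terms of width, depth and degree, together with the matching positive result.

Logarithmic time scales are known when the infinite-width dynamics is itself unstable. This happens for large learning rates [12], and for a linear network with a concave loss [18, Proposition 6.8]. In our setting the limit is stable and typical runs stay close to it. Sous and Winer [15] study failures of gradient descent caused by rare data in a sparse feature model. We know of no earlier determination of the horizon in Theorem 1 or of the exponent $1/r$ in Theorem 2.

## 2 Theoretical results

We first fix the setting and explain the scales in an example. We then state three lemmas and deduce the theorems from them.

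**Notation.** The network is that of [1]:
$$h^{(1)}=d^{-1/2}Ux,\quad x^{(\ell)}=\phi(h^{(\ell)}),\quad h^{(\ell)}=n^{-1/2}W^{(\ell)}x^{(\ell-1)},\quad f_\theta(x)=n^{-1/2}V^Tx^{(L)}.$$
Here $x\in\mathbb R^d$, and the entries of $\theta_0=(U,W^{(2)},\dots,W^{(L)},V)$ are independent $\mathcal N(0,1)$ variables. The polynomial $\phi$ has leading term $\phi_rz^r$, so $f_\theta(x)$ has degree at most $D$ in $\theta$.

The training set $(x_a,y_a)_{a\le M}$ is fixed, with all $x_a\neq0$. Let $\epsilon(\theta)=(f_\theta(x_a)-y_a)_a$, and let $J(\theta)$ be its Jacobian. Then $\mathcal L=|\epsilon|^2/(2M)$ and $\Theta=JJ^T$. The matrix $\Theta(\theta_0)$ converges in probability to a deterministic limit $\Theta_\infty$ (Appendix A).

The batches $B_0,B_1,\dots$ form an arbitrary sequence from a family $\mathcal B$ of nonempty subsets of $\{1,\dots,M\}$. Random batches independent of $\theta_0$ are handled by conditioning. With $\Pi_B=\operatorname{diag}(1_B)/|B|$, $\Pi_t=\Pi_{B_t}$ and $\epsilon_t=\epsilon(\theta_t)$, the update is
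$$\theta_{t+1}=\theta_t-\eta J(\theta_t)^T\Pi_t\epsilon_t .\tag{2}$$
It has degree at most $q$. We make three assumptions.

- **(A1)** The learning rate $\eta>0$ satisfies $\eta\,\|\Theta_\infty|_{B\times B}\|<2|B|$ for all $B\in\mathcal B$.
- **(A2)** The label vector $y$ lies in the range of $\Theta_\infty$.
- **(A3)** For $B,B'\in\mathcal B$, no nonzero vector in $\operatorname{span}\{x_a:a\in B\}$ is orthogonal to all $x_a$ with $a\in B'$.

For the full batch, (A3) is automatic and (A2) loses no generality (Appendix B.3). For minibatches, (A2) holds whenever $\Theta_\infty$ is nonsingular.

For batches of a common size $b$, (A3) holds for generic inputs. If $b\ge d$, generic batches span $\mathbb R^d$. If $b<d$, then $\det(x_a\cdot x_{a'})_{a\in B,a'\in B'}$ is a nonzero polynomial, as one sees by giving both batches the same orthonormal inputs.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm of a matrix or multilinear form, and $\|\cdot\|_p$ for the $L^p$ norm over $\theta_0$. The closed ball of radius $\lambda$ about $\theta$ is $\mathbb B(\theta,\lambda)$. The standard facts (F1)–(F5) are stated in Appendix A.

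### 2.1 Examples

**Monomial activation.** Take $L=d=1$, $\phi(z)=z^2$, and the single example $(x,y)=(1,0)$. Suppose that $V_1=n^{1/4}v$, $U_1=n^{1/4}u$, and all other weights vanish. Then $f=n^{1/4}vu^2$, and (2) becomes
$$v\mapsto v-\eta vu^4,\qquad u\mapsto u-2\eta v^2u^3 .$$
The width has dropped out. If $u$ and $v$ are large constants, they grow like $\exp(c5^t)$. A Gaussian weight reaches size $n^{1/4}$ with probability about $\exp(-C\sqrt n)$. The two effects balance when $5^t$ is of order $\sqrt n$, that is, at $t=T_n+O(1)$.

**Intuition.** In general, the critical size of a weight is
$$\lambda=n^{1/(2r)},$$
because $\lambda^r$ cancels the normalization $n^{-1/2}$ in every layer. Two difficulties separate this picture from a proof. First, the remaining weights are not zero, and they might cancel the growth. We avoid this by following a leading coefficient on which they have no effect. Second, a deep network might have a more probable way to become unstable, for instance by aligning weights in different layers. We exclude all such possibilities at once, using one high moment of $f$.

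### 2.2 Main result

The first lemma gives the lower bounds. Define
$$c_0=\phi_r^{\,D-r^L}d^{-r^L/2},\qquad \kappa=\min_{B,B'\in\mathcal B}\ \min_{\omega}\ \frac1{|B'|}\sum_{a\in B'}(\omega\cdot x_a)^{2r^L},$$
where $\omega$ ranges over unit vectors in the span of the inputs of $B$. By (A3) and compactness, $\kappa>0$. Put
$$R^2=(L+1)\,n^{1/r}(\eta c_0^2\kappa)^{-1/(D-1)},\qquad \Gamma_t(k)=\Big(\frac{kq^t}{eR^2}\Big)^{kq^t}.\tag{3}$$

**Lemma 1.** *Assume only (A3). For every $n\ge1$, $\eta>0$ and $t\ge0$ there is an index $a$ such that*
$$\mathbb E\,(f_{\theta_t}(x_a)-y_a)^2\ge\frac{R^2}{(L+1)\eta}\Gamma_t(D),\qquad \mathbb E\,\Theta_{aa}(\theta_t)\ge\frac1\eta\Gamma_t(D-1).\tag{4}$$
*If $X$ has $m$ tensors of rank at most $r^L$, has $j$ index pairs, and has all inputs equal to $x_a$, then*
$$\mathbb E\,X(\theta_t)^2\ge c\,\lambda^{2m-4j}\,\Gamma_t(mD-2j),\tag{5}$$
*with $c>0$ independent of $n$ and $t$. Moreover, for $Z\sim\mathcal N(0,1)$,*
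$$\mathbb P\big(\sup\nolimits_t\mathcal L(\theta_t)=\infty\big)\ge\mathbb P(|Z|>4R).\tag{6}$$

The second lemma shows that, around a typical initialization, the network is nonlinear only at the scale $\lambda$. It loses no logarithmic factor, which is what confines the transition to $O(1)$ steps.

**Lemma 2.** *Fix a finite set of inputs. There are closed sets $\mathcal R=\mathcal R_n$ with $\mathbb P(\theta_0\in\mathcal R)\to1$ such that, for each of these inputs, all $\theta_*\in\mathcal R$, all $\theta$, and $0\le j\le D$,*
$$\|\nabla^jf_\theta(x)\|\le C\lambda^{1-j}\big(1+|\theta-\theta_*|/\lambda\big)^{D-j}.\tag{7}$$

The third lemma turns such bounds into stability. We allow a general scale $\lambda$, so that it also applies to tanh.

**Lemma 3.** *Let $\phi$ be a polynomial or tanh, and assume (A1) and (A2). Let $\lambda=\lambda_n\to\infty$, and let $\mathcal R$ be closed sets with $\mathbb P(\theta_0\in\mathcal R)\to1$. Suppose that $|\nabla f(x_a)|\le C$ and $\|\nabla^2f(x_a)\|\le C/\lambda$ on $\mathbb B(\theta_*,\lambda)$, for all $a$ and all $\theta_*\in\mathcal R$.*

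*Then for large $n$ there is an event $\mathcal S$ with $\mathbb P(\mathcal S^c)\le e^{-c\lambda^2}$ on which the whole trajectory stays in one ball $\mathbb B(\theta_*,\lambda)$ with $\theta_*\in\mathcal R$, and*
$$\sum_{t\ge0}|\Pi_t\epsilon_t|\le C|\epsilon_0|.\tag{8}$$

The three lemmas are proved in Appendix B.

**Proof (Theorem 2).** Part (ii) follows from (6), since $R^2=O(n^{1/r})$.

For part (i), apply Lemma 2 to the training inputs and the inputs of $X$. Take $\mathcal S$ from Lemma 3, with $\lambda=n^{1/(2r)}$. On $\mathcal S$ the steps are summable by (8), so $\theta_t$ converges.

Let $Y$ be an integrand in these inputs whose cluster graph is connected and has $k$ vertices. Put $\sigma(k)=-\lfloor(k-1)/2\rfloor$. Applying (1) to even powers of $Y$ gives
$$\|Y(\theta_0)\|_p=O(n^{\sigma(k)})\quad\text{for every fixed }p.\tag{9}$$
In particular, every fixed moment of $|\epsilon_0|$ is bounded. Write $\Delta Y=\sup_t|Y(\theta_t)-Y(\theta_0)|$. We claim that
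$$\|1_{\mathcal S}\,\Delta Y\|_p=O(n^{\sigma(k+1)})\quad\text{for every fixed }p.\tag{10}$$

**Expand the steps.** For a polynomial $Q$ and a nonempty word $\alpha=(a_1,\dots,a_j)$, define
$$\mathcal D_\alpha Q=\frac1{j!}\nabla^jQ\,[\nabla f(x_{a_1}),\dots,\nabla f(x_{a_j})].$$
Taylor's formula for one step is a finite sum,
$$Q(\theta_{t+1})-Q(\theta_t)=\sum_\alpha\Big(\prod_{i=1}^{|\alpha|}(-\eta\Pi_t\epsilon_t)_{a_i}\Big)\mathcal D_\alpha Q(\theta_t).$$
Summing over time and using (8), we get on $\mathcal S$
$$\Delta Q\le\sum_\alpha(C|\epsilon_0|)^{|\alpha|}\big(|\mathcal D_\alpha Q(\theta_0)|+\Delta\mathcal D_\alpha Q\big).$$
Iterate this inequality $K$ times, where $K$ will not depend on $n$. The result is
$$\Delta Y\le C_K(1+|\epsilon_0|)^{C_K}\Big(\sum_{i=1}^K\sum_{\alpha_1,\dots,\alpha_i}|\mathcal D_{\alpha_i}\cdots\mathcal D_{\alpha_1}Y(\theta_0)|+\sum_{\alpha_1,\dots,\alpha_K}\Delta\mathcal D_{\alpha_K}\cdots\mathcal D_{\alpha_1}Y\Big),\tag{11}$$
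where the number of terms is bounded independently of $n$.

**Bound the initial terms.** By the Leibniz rule, each term in the first sum is a fixed linear combination of connected integrands with at least $k+1$ vertices. Since $\sigma$ is nonincreasing, (9) bounds its $L^p$ norms by $O(n^{\sigma(k+1)})$.

**Bound the remainder.** There are $O(n^2)$ parameters. Hence (7) gives $|Y|\le Cn^b$ on the ball containing the trajectory, with $b$ independent of $K$. On this ball $|\nabla f|\le C$, so (F4) gives
$$\sup|\mathcal D_\alpha Q|\le C_{\deg Q}\,\lambda^{-1}\sup|Q|.$$
The last sum in (11) is therefore at most $C_Kn^b\lambda^{-K}$. Choose $K$ so that this is $O(n^{\sigma(k+1)})$. Hölder's inequality now proves (10).

A general $X$ is a product of connected integrands of sizes $k_i$, and $s_X=\sum_i\sigma(k_i)$. Its bound follows from (9), (10) and Hölder's inequality. The entries of $\Theta$ have $k=2$, and $\sigma(3)=-1$ gives the kernel bound. ∎

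**Proof (Theorem 1).** We keep the sets $\mathcal R$ and $\mathcal S$ of the preceding proof.

**Before the horizon.** Let $Q$ be $X(\theta_t)$ or an entry of $\Theta(\theta_t)-\Theta(\theta_0)$. It is a polynomial in $\theta_0$ of degree $N\le Cq^t$. By Hölder's inequality and (F1),
$$\|1_{\mathcal S^c}Q\|_2\le\mathbb P(\mathcal S^c)^{1/4}\|Q\|_4\le e^{-cn^{1/r}/4}\,3^{N/2}\,\|Q\|_2 .$$
If $t\le T_n-A$, then $N\le Cq^{-A}n^{1/r}$. For large $A$ and $n$, the right side is at most $\frac12\|Q\|_2$. Thus $\|Q\|_2\le2\|1_{\mathcal S}Q\|_2$, and Theorem 2(i) gives part (i).

**After the horizon: lower bounds.** The stated lower bound on the mean loss follows from (3) and (4). Choose $A$ so that $t\ge T_n+A$ implies $q^t\ge e^3R^2$. Then $\Gamma_t(k)\ge\exp(2q^t)$ for every $k\ge1$. This applies to (5) as well, because $mD-2j\ge m(D-r^L)\ge1$. The prefactors in (4) and (5) are bounded below by a fixed power of $n$, while $q^t\ge n^{1/r}$. All three quantities therefore exceed $\exp(q^t)$ for large $n$.

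**After the horizon: upper bound.** Let $\theta_*$ be a point of $\mathcal R$ nearest to $\theta_0$, and put $u_t=1+|\theta_t-\theta_*|/\lambda$. Equations (2) and (7) give $u_{t+1}\le Cu_t^q$, and hence $u_t\le(Cu_0)^{q^t}$. With $N=Dq^t$, another use of (7) gives
$$\mathcal L(\theta_t)\le C\lambda^2(Cu_0)^{2N}.$$
By (F2), $\|u_0\|_{2N}\le1+C\sqrt N/\lambda$. Since $\lambda^2\le N\le2^N$, we conclude that $\mathbb E\,\mathcal L(\theta_t)\le(CN/\lambda^2)^N$. ∎

## 3 Numerical illustration

The bounds (4) are explicit and hold at every width. Table 1 evaluates them for $\phi(z)=z-z^3/3$, the first nonlinear Taylor truncation of tanh. We take $d=1$, the single example $(x,y)=(1,0)$, and $\eta=10^{-3}$, which is well inside the stable range.

| $L$ | $D$ | $q$ | width $n$ | $R^2$ (rounded) | steps $t$ | lower bound on $\mathbb E f_{\theta_t}(1)^2$ |
|---|---|---|---|---|---|---|
| 1 | 4 | 7 | $2^{13}$ | 839 | 4 | $10^{5900}$ |
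| 2 | 13 | 25 | $2^{13}$ | 224 | 2 | $10^{9100}$ |
| 3 | 40 | 79 | $2^{13}$ | 200 | 1 | $10^{2400}$ |
| 3 | 40 | 79 | $10^{11}$ | 46100 | 2 | $10^{74000}$ |

*Table 1: Values obtained from (4). No simulation is involved.*

The third row has the depth and the largest width used in the experiments of [1]. There a single step is already past the horizon. Lowering the learning rate helps very little: by (3), the step at which the lower bound explodes moves by only $\log(1/\eta)/((D-1)\log q)$.

## 4 Discussion

For polynomial activations, the cluster graph bound holds for $T_n-O(1)$ steps and fails after $T_n+O(1)$ steps. In particular, the limit of long training cannot be exchanged with the large width limit inside correlation functions, even for deep linear networks.

The failure comes from rare initializations, which a simulation of a wide network is unlikely to sample. Theorem 2 shows that the bound holds for all times once an event of probability $\exp(-cn^{1/r})$ is removed. It also shows that the power $1/r$ cannot be increased. The limitation is tied to discrete steps, since gradient flow never increases the loss. It is also tied to the activation, as the comparison with tanh shows.

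We have not determined the constant multiplying $n^{1/r}$ in the divergence probability. We have also not treated activations whose degree varies between layers, or losses other than the squared loss.

## References

[1] K. Aitken and G. Gur-Ari. On the asymptotics of wide networks with polynomial activations. arXiv:2006.06687, 2020.

[2] M. Arcones and E. Giné. On decoupling, series expansions, and tail behavior of chaos processes. *J. Theoret. Probab.* 6, 1993.

[3] L. Chizat, E. Oyallon and F. Bach. On lazy training in differentiable programming. *NeurIPS*, 2019.

[4] E. Dyer and G. Gur-Ari. Asymptotics of wide networks from Feynman diagrams. arXiv:1909.11304, 2019.

[5] C. S. Güntürk and N. T. Thao. Unrestricted iterations of relaxed projections in Hilbert space: regularity, absolute convergence, and statistics of displacements. Preprint, 2019.

[6] J. Huang and H.-T. Yau. Dynamics of deep neural networks and neural tangent hierarchy. arXiv:1909.08156, 2019.

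[7] M. Hutzenthaler, A. Jentzen and P. Kloeden. Strong and weak divergence in finite time of Euler's method for stochastic differential equations with non-globally Lipschitz continuous coefficients. *Proc. R. Soc. A* 467, 2011.

[8] A. Jacot, F. Gabriel and C. Hongler. Neural tangent kernel: convergence and generalization in neural networks. arXiv:1806.07572, 2018.

[9] S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.

[10] M. Ledoux. *The Concentration of Measure Phenomenon*. AMS, 2001.

[11] J. Lee et al. Wide neural networks of any depth evolve as linear models under gradient descent. arXiv:1902.06720, 2019.

[12] A. Lewkowycz, Y. Bahri, E. Dyer, J. Sohl-Dickstein and G. Gur-Ari. The large learning rate phase of deep learning: the catapult mechanism. arXiv:2003.02218, 2020.

[13] C. Liu, L. Zhu and M. Belkin. On the linearity of large non-linear models: when and why the tangent kernel is constant. *NeurIPS*, 2020.

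[14] M. Aigner and G. Ziegler. A theorem of Pólya on polynomials. In *Proofs from THE BOOK*. Springer.

[15] J. Sous and M. Winer. Asymmetric scaling laws from sparse features. arXiv:2605.23591, 2026.

[16] F.-Y. Wang. Logarithmic Sobolev inequalities on noncompact Riemannian manifolds. *Probab. Theory Related Fields* 109, 1997.

[17] G. Yang. Tensor programs II: neural tangent kernel for any architecture. arXiv:2006.14548, 2020.

[18] *Quantitative limits of tensor programs for backward passes and gradient descent.* arXiv:2612.37191, 2026.

# Appendix

## A Review of previous work

Besides (1), we use the following facts. The constants in (F1)–(F4) do not depend on the dimension.

**(F1) Hypercontractivity [9].** A polynomial $Q$ of degree at most $N$ in a standard Gaussian vector satisfies $\|Q\|_4\le3^{N/2}\|Q\|_2$.

**(F2) Gaussian concentration [10].** If $\mathbb P(\theta_0\in S)\ge1/2$, then $\mathbb P(\operatorname{dist}(\theta_0,S)>u)\le e^{-u^2/2}$ for $u>0$. A 1-Lipschitz function $F$ of a standard Gaussian vector satisfies $\|F-\mathbb EF\|_p\le C\sqrt p$ for $p\ge1$.

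**(F3) Monic polynomials.** Let $P$ be a real monic polynomial of degree $N\ge1$, and let $Z\sim\mathcal N(0,1)$. Orthogonality of the Hermite polynomials gives $\mathbb EP(Z)^2\ge N!\ge(N/e)^N$. By Pólya's theorem [14], the set $\{s\in\mathbb R:|P(s)|\le b^N\}$ has Lebesgue measure at most $4b$.

**(F4) Polynomials on a ball.** If $\deg Q\le k$ and $|Q|\le1$ on $\mathbb B(\theta_*,\lambda)$, then for all $\theta$ and $0\le j\le k$,
$$\|\nabla^jQ(\theta)\|\le C_k\lambda^{-j}(1+|\theta-\theta_*|/\lambda)^{k-j}.$$
Indeed, restricting to lines shows that the homogeneous parts of $v\mapsto Q(\theta_*+\lambda v)$ are bounded by $C_k$ on the unit ball. Polarization bounds the associated multilinear forms, and one then differentiates.

**(F5) Infinite-width kernels [8, 17].** Let $\phi$ be a polynomial or tanh. Put $K^{(1)}=(x_a\cdot x_b/d)_{ab}$ and $K^{(\ell+1)}=\mathbb E\,\phi(h)\phi(h)^T$ with $h\sim\mathcal N(0,K^{(\ell)})$. At initialization, the matrix $\big(x^{(L)}(x_a)\cdot x^{(L)}(x_b)/n\big)_{ab}$ converges in probability to $K^{(L+1)}$, and $\Theta$ converges in probability to a deterministic matrix $\Theta_\infty$.

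## B Theoretical results

### B.1 Proof of Lemma 1

We restrict training to a line of initializations and compute the leading coefficient along it.

**Leading coefficients.** Let $\hat f$ be the network with activation $\phi_rz^r$. It is the homogeneous part of $f$ of degree $D$. The part of the update (2) of degree $q$ is
$$\Psi_t(\theta)=-\frac\eta{|B_t|}\sum_{a\in B_t}\hat f_\theta(x_a)\nabla\hat f_\theta(x_a).$$
Fix a direction $\psi_0$, set $\psi_{t+1}=\Psi_t(\psi_t)$, and take $\theta_0=\zeta+s\psi_0$. By induction, $\theta_t$ has degree at most $q^t$ in $s$, and the coefficient of $s^{q^t}$ is $\psi_t$.

Let $Q$ have degree at most $k$, with homogeneous part $\hat Q$ in degree $k$. Then the coefficient of $s^{kq^t}$ in $Q(\theta_t)$ is $\hat Q(\psi_t)$. It does not depend on $\zeta$.

We will choose $\psi_0$ of norm $R$. The Gaussian initialization can then be written $\theta_0=\zeta+(Z/R)\psi_0$, with $Z\sim\mathcal N(0,1)$ independent of $\zeta$. Conditioning on $\zeta$ and applying (F3) gives, for $k\ge1$,
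$$\mathbb E\,Q(\theta_t)^2\ge\hat Q(\psi_t)^2\,\Gamma_t(k).\tag{12}$$

**A single path.** For $z\in(\mathbb R\setminus\{0\})^{L+1}$ and a unit vector $\omega\in\mathbb R^d$, define a parameter vector $\psi(z,\omega)$ as follows. The first row of $U$ is $\lambda z_1\omega^T$, we set $W^{(\ell)}_{11}=\lambda z_\ell$ and $V_1=\lambda z_{L+1}$, and all other entries vanish. Put $\nu_\ell=r^{L+1-\ell}$ and $\mu=\prod_\ell z_\ell^{\nu_\ell}$, so that $\mu$ has degree $D$. Since $\lambda^r=\sqrt n$,
$$\hat f_{\psi(z,\omega)}(x)=\lambda c_0\,\mu\,(\omega\cdot x)^{\nu_1}.\tag{13}$$

Every neuron off the path has zero output and zero outgoing weights. Thus $\nabla\hat f$ is supported on the first row of $U$ and the other path weights. Let
$$g=\frac1{|B_t|}\sum_{a\in B_t}(\omega\cdot x_a)^{2\nu_1-1}x_a.$$
If $\omega$ lies in the span of some batch, then $|g|\ge\omega\cdot g\ge\kappa$. Differentiation gives $\Psi_t(\psi(z,\omega))=\psi(z',g/|g|)$, where
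$$z_1'=-\eta c_0^2\nu_1|g|\frac{\mu^2}{z_1},\qquad z_\ell'=-\eta c_0^2\nu_\ell(\omega\cdot g)\frac{\mu^2}{z_\ell}\quad(\ell\ge2).$$
The new unit vector lies in the span of the batch $B_t$.

Set $\rho=(\eta c_0^2\kappa)^{-1/(2D-2)}$. Each $\mu^2/z_\ell$ is a monomial of degree $2D-1$ with nonnegative exponents. So if all $|z_\ell|\ge\rho$, then all $|z'_\ell|\ge\eta c_0^2\kappa\rho^{2D-1}=\rho$.

Start with all $z_\ell=\rho$ and with $\omega$ in the span of the batch $B_0$. Then $|\psi_0|=\lambda\rho\sqrt{L+1}=R$. Every $\psi_t$ is a path vector with all $|z_\ell|\ge\rho$, and its unit vector $\omega_t$ lies in the span of a batch. Choose $a=a_t\in B_t$ with $(\omega_t\cdot x_a)^{2\nu_1}\ge\kappa$. By (13),
$$\hat f_{\psi_t}(x_a)^2\ge\frac{\lambda^2\rho^2}\eta,\qquad\big(\partial_{V_1}\hat f_{\psi_t}(x_a)\big)^2\ge\frac1\eta.\tag{14}$$
Apply (12) to $Q=f(x_a)-y_a$ and to $Q=\partial_{V_1}f(x_a)$. Since $\Theta_{aa}\ge(\partial_{V_1}f(x_a))^2$, this proves (4).

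**General integrands.** The part $\hat X$ of degree $mD-2j$ is obtained from $X$ by replacing $f$ with $\hat f$. Rotate the input space so that $x_a$ points along the first axis. This is an orthogonal change of parameters, so it preserves the index contractions.

Up to an overall sign, $\hat f(x_a)$ and $\hat X$ now have nonnegative coefficients, and they involve only the first column of $U$. Each monomial of $\hat X$ has degree congruent to $m\nu_\ell$ modulo 2 in layer $\ell$. At $\psi_t$, only one of these variables per layer is nonzero. All surviving monomials therefore have the same sign.

Keep the term in which every index is $U_{11}$. It is nonzero because the ranks are at most $\nu_1$. By (13) and the lower bounds on $|z_\ell|$ and $|\omega_t\cdot x_a|$, its modulus is at least $c\lambda^{m-2j}$. Now (12) gives (5).

**Divergence.** Fix $\zeta$ and put $N=Dq^t$. We have
$$f_{\theta_t}(x_{a_t})-y_{a_t}=b_tR^{-N}P_t(Z),$$
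where $P_t$ is monic of degree $N$, and $\inf_t|b_t|>0$ by (14). If the loss stays bounded, then $|P_t(Z)|\le(2R)^N$ for all large $t$.

By (F3), each of these conditions defines a set of Lebesgue measure at most $8R$. The set where they hold for all large $t$ is an increasing union of intersections of such sets, so it also has measure at most $8R$. Its Gaussian measure is at most that of $[-4R,4R]$. Averaging over $\zeta$ proves (6). ∎

### B.2 Proof of Lemma 2

We first show that a high moment of a polynomial controls it on a large ball. Estimates of this kind are classical for Gaussian chaos [2]. The short proof below uses the Gaussian case of Wang's Harnack inequality [16].

**Lemma 4.** *If $\deg Q\le k$ and $p\ge2$, then*
$$\Big\|\sup_{|v|\le\sqrt p}|Q(\theta_0+v)|\Big\|_p\le C_k\|Q\|_p .$$

*Proof.* Let $\xi$ be a standard Gaussian vector, and put $O_\tau Q(\theta)=\mathbb E_\xi Q(\tau\theta+\sqrt{1-\tau^2}\,\xi)$. The Hermite expansion shows that this is a polynomial of degree at most $k$ in $\tau$, equal to $Q$ at $\tau=1$. Interpolating at $k+1$ fixed points $\tau_i\in[0,\frac12]$ gives $Q=\sum_ib_iO_{\tau_i}Q$, with $b_i$ depending only on $k$.

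For $\tau\in[0,\frac12]$ and $|v|\le\sqrt p$, put $w=\tau v/\sqrt{1-\tau^2}$, so that $|w|^2\le p$. Shifting $\xi$ gives
$$O_\tau Q(\theta+v)=\mathbb E_\xi\big[Q(\tau\theta+\sqrt{1-\tau^2}\,\xi)\,e^{w\cdot\xi-|w|^2/2}\big].$$
The exponential has $L^{p/(p-1)}$ norm $\exp(|w|^2/(2p-2))\le e$. By Hölder's inequality,
$$\sup_{|v|\le\sqrt p}|O_\tau Q(\theta+v)|\le e\,\big(O_\tau|Q|^p(\theta)\big)^{1/p}.$$
At $\theta=\theta_0$, the right side has $L^p$ norm $e\|Q\|_p$. Summing over $i$ completes the proof. ∎

**Proof (Lemma 2).** Fix an input $x$ and let $p=\lambda^2$, which is at least 2 for large $n$. We show that $\|f_{\theta_0}(x)\|_p\le C\lambda$.

Put $\gamma_0=d^{-1/2}|x|$ and $\gamma_\ell=n^{-1/2}|x^{(\ell)}|$. Jointly in law, $h^{(\ell)}=\gamma_{\ell-1}\xi^{(\ell)}$ and $f=\gamma_LZ$, where the vectors $\xi^{(\ell)}\in\mathbb R^n$ and the scalar $Z$ are independent standard Gaussians. Define
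$$F_\ell=1+\lambda^{-1}\Big(\sum_{i=1}^n|\xi^{(\ell)}_i|^{2r}\Big)^{1/(2r)}.$$
The bound $|\phi(z)|\le C(1+|z|^r)$ gives $1+\gamma_\ell\le C(1+\gamma_{\ell-1})^rF_\ell^{\,r}$. Hence $\gamma_L\le C\prod_{\ell=1}^LF_\ell^{\nu_\ell}$, where $\nu_\ell=r^{L+1-\ell}$.

The $\ell^{2r}$ norm is 1-Lipschitz, and its mean at $\xi^{(\ell)}$ is at most $C\lambda$ by Jensen's inequality. So (F2) gives $\|F_\ell\|_{p\nu_\ell}\le C(1+\sqrt{p\nu_\ell}/\lambda)\le C$. By independence, $\|\gamma_L\|_p\le C$ and $\|f\|_p\le C\sqrt p=C\lambda$.

Lemma 4 and Markov's inequality now show that, for a suitable $C_1$,
$$\sup_{\theta\in\mathbb B(\theta_0,\lambda)}|f_\theta(x)|\le C_1\lambda$$
with probability at least $1-2^{-p}$. Let $\mathcal R$ be the closed set of centers for which this holds at all the given inputs. Then (F4) yields (7). ∎

### B.3 Proof of Lemma 3

**The range of the kernel.** Let $H_1=\{(u\cdot x_a)_a:u\in\mathbb R^d\}$ and $H_{\ell+1}=\operatorname{span}\{\phi(h):h\in H_\ell\}$. Put $H=H_{L+1}$. For every width and every $\theta$, the vector $(f_\theta(x_a))_a$ lies in $H$. Consequently the ranges of $J$ and of $\Theta_\infty$ lie in $H$.

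A centered Gaussian vector has full support in the range of its covariance, and $\phi$ is continuous. Induction therefore shows that $K^{(\ell)}$ has range $H_\ell$. The contribution of $V$ to the kernel gives $\Theta_\infty\succeq K^{(L+1)}$, so $\Theta_\infty$ has range exactly $H$. Under (A2), every residual lies in $H$.

For the full batch, replacing $y$ by its orthogonal projection onto $H$ leaves the update (2) unchanged and shifts the loss by a constant. This is why (A2) may be dropped in that case.

**The linear recursion.** The next lemma is a version of the absolute convergence theorem of Güntürk and Thao [5] for relaxed projections. We include a proof.

**Lemma 5.** *Under (A1) there is a constant $A_0$ with the following property. For every batch sequence and every $v_0\in H$, the recursion $v_{t+1}=(I-\eta\Theta_\infty\Pi_t)v_t$ satisfies $\sum_t|\Pi_tv_t|\le A_0|v_0|$.*

*Proof.* Put $G_B=\eta\Theta_\infty^{1/2}\Pi_B\Theta_\infty^{1/2}$. We can write $v_t=\Theta_\infty^{1/2}w_t$, with $|w_0|\le C|v_0|$ and $w_{t+1}=(I-G_{B_t})w_t$. The matrices $G_B$ and $\Pi_B\Theta_\infty^{1/2}$ have the same kernel, so $|\Pi_tv_t|\le C|w_{t+1}-w_t|$. By (A1), the eigenvalues of $G_B$ lie in $[0,2)$. Thus
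$$|w_t|^2-|w_{t+1}|^2\ge c|w_{t+1}-w_t|^2.\tag{15}$$
It suffices to prove that every finite sequence from a subfamily $\mathcal F\subseteq\mathcal B$ satisfies
$$\sum_{t<T}|w_{t+1}-w_t|\le C_{\mathcal F}\big(|w_0|^2-|w_T|^2\big)^{1/2}.\tag{16}$$

We use induction on $|\mathcal F|$, the empty case being trivial. The component of $w_0$ in $\bigcap_{B\in\mathcal F}\ker G_B$ affects neither side, so we remove it. Then $|w_t|\le C\max_{B\in\mathcal F}|G_Bw_t|$ for all $t$.

Cut the sequence into complete blocks, each ending as soon as every member of $\mathcal F$ has appeared in it, followed by a possibly empty incomplete block. The incomplete block uses a proper subfamily. So does each complete block without its last step. By induction and (15), a block leading from $w$ to $w'$ has path length $l\le C(|w|^2-|w'|^2)^{1/2}$.

In a complete block, each $B\in\mathcal F$ is used at some time $u$. Hence
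$$|G_Bw|\le|G_Bw_u|+2|w-w_u|\le3l.$$
It follows that $|w|\le Cl$, and so $|w'|^2\le(1-c)|w|^2$.

If there is no complete block, (16) is the induction hypothesis. Otherwise, the block lengths are bounded by a geometric series with sum $C|w_0|$, and $|w_0|^2-|w_T|^2\ge c|w_0|^2$. This proves (16). ∎

**Proof (Lemma 3).** Fix a small $\delta>0$. The constants $C_i$ below do not depend on it. Define
$$S=\{\theta_*\in\mathcal R:\ |\epsilon(\theta_*)|\le C_1,\ \|\Theta(\theta_*)-\Theta_\infty\|\le\delta\}.$$
The second moment of $|\epsilon_0|$ is bounded, by (1) for polynomials and by $|\phi|\le1$ for tanh. With (F5), this gives $\mathbb P(\theta_0\in S)\ge1/2$ for large $C_1$ and $n$. Let
$$\mathcal S=\{\operatorname{dist}(\theta_0,S)\le\delta\lambda\}.$$
By (F2), $\mathbb P(\mathcal S^c)\le e^{-\delta^2\lambda^2/2}$. On $\mathcal S$, choose $\theta_*\in S$ within distance $\delta\lambda$ of $\theta_0$. The gradient bound gives $|\epsilon_0|\le C_2\delta\lambda$ for large $n$.

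Put $\Lambda_t=\sum_{u<t}|\Pi_u\epsilon_u|$. We prove by induction that $\Lambda_t\le2A_0|\epsilon_0|$, starting from $\Lambda_0=0$.

Assume the bound at time $t$. A step that starts inside $\mathbb B(\theta_*,\lambda)$ has length at most $C|\Pi_u\epsilon_u|$. So $\theta_0,\dots,\theta_t$ successively lie within distance $C_3\delta\lambda$ of $\theta_*$, provided $C_3\delta\le1$.

For $u<t$, let $\bar J_u$ be the average of $J$ over the segment from $\theta_u$ to $\theta_{u+1}$. The Hessian bound shows that $\bar J_u$ and $J(\theta_u)$ are within $C_4\delta$ of $J(\theta_*)$. Therefore
$$\epsilon_{u+1}=\epsilon_u-\eta\bar J_uJ(\theta_u)^T\Pi_u\epsilon_u=(I-\eta\Theta_\infty\Pi_u)\epsilon_u+\beta_u,\qquad|\beta_u|\le C_5\delta|\Pi_u\epsilon_u|.$$
Each $\beta_u$ lies in $H$. Apply Lemma 5 to the solution started from $\epsilon_0$, and to the solutions started from each $\beta_u$ at time $u+1$. Superposition gives
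$$\Lambda_{t+1}\le A_0\big(|\epsilon_0|+C_5\delta\Lambda_t\big)\le2A_0|\epsilon_0|,$$
provided $2A_0C_5\delta\le1$. This closes the induction, and proves both (8) and the confinement to the ball. ∎

## C The hyperbolic tangent

Lemma 1 applies to every nonconstant Taylor truncation of tanh, at every learning rate. The untruncated activation behaves differently.

**Theorem 3.** *Let $\phi=\tanh$, assume (A1) and (A2), and let $\eta\le1$. There are $c,C>0$ such that, for large $n$,*
$$\mathbb E\,\mathcal L(\theta_t)\le C\qquad\text{for all }t\le\exp\big(cn^{1/(L+1)}\big).$$

**Proof (Theorem 3).** We first verify the hypotheses of Lemma 3 with $\lambda=n^{1/(2L+2)}$, by a Hessian estimate of the type used in [13]. We then bound the loss on the exceptional event.

**The stable event.** For each training input, define the backward vectors
$$b^{(L)}=V,\qquad g^{(\ell)}=\phi'(h^{(\ell)})\odot b^{(\ell)},\qquad b^{(\ell-1)}=n^{-1/2}W^{(\ell)T}g^{(\ell)}.$$
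Let $\mathcal R$ be the set where $|V|\le2\sqrt n$, all $\|W^{(\ell)}\|\le3\sqrt n$, and all entries of the vectors $b^{(\ell)}$ have modulus at most $\lambda$. The first two conditions hold with probability tending to one. Given $U$ and hidden weights satisfying the second condition, each entry of $b^{(\ell)}$ is a linear function of $V$ with bounded variance. A union bound gives $\mathbb P(\theta_0\in\mathcal R)\to1$.

Work on $\mathbb B(\theta_*,\lambda)$ with $\theta_*\in\mathcal R$, and let a dot denote the derivative in a unit direction. Since $\phi,\phi',\phi''$ are bounded and $\lambda\le\sqrt n$, we have $|x^{(\ell)}|,|g^{(\ell)}|\le C\sqrt n$ and $|\dot h^{(\ell)}|\le C$. Moreover $|\dot b^{(L)}|\le1$, and
$$|b^{(\ell)}|_\infty\le\lambda+\lambda\sup|\dot b^{(\ell)}|,\qquad|\dot g^{(\ell)}|\le C|b^{(\ell)}|_\infty+|\dot b^{(\ell)}|,\qquad|\dot b^{(\ell-1)}|\le C(1+|\dot g^{(\ell)}|),$$
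where the supremum is over the ball and over unit directions. Downward induction gives $|\dot g^{(\ell)}|\le C\lambda^{L+1-\ell}$.

The blocks of $\nabla f$ are $n^{-1/2}x^{(L)}$, $n^{-1}g^{(\ell)}x^{(\ell-1)T}$ and $(nd)^{-1/2}g^{(1)}x^T$. Hence $|\nabla f|\le C$ and $\|\nabla^2f\|\le C\lambda^L/\sqrt n=C/\lambda$. Lemma 3 now gives an event $\mathcal S$ with $\mathbb P(\mathcal S^c)\le e^{-c\lambda^2}$. On it, (8) and the gradient bound give $|\epsilon_t|\le C|\epsilon_0|$ for all $t$.

**The exceptional event.** For every $\theta$ we have $|x^{(L)}|\le\sqrt n$. Using Jensen's inequality and $\eta\le1$, the update of $V$ gives
$$|V_{t+1}|^2\le|V_t|^2+\frac\eta{|B_t|}\sum_{a\in B_t}\big(\eta\epsilon_{t,a}^2-2\epsilon_{t,a}(\epsilon_{t,a}+y_a)\big)\le|V_t|^2+\max_ay_a^2 ,$$
where $V_t$ denotes the output weights at step $t$. Thus $f_{\theta_t}(x)^2\le|V_t|^2\le|V_0|^2+Ct$ for every initialization. By the Cauchy–Schwarz inequality,
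$$\mathbb E\,\mathcal L(\theta_t)\le C+C(n+t)\,e^{-c\lambda^2/2}.$$
Since $\lambda^2=n^{1/(L+1)}$, the theorem follows. ∎
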